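# A Short Proof, with a Correction, of the Linton–Xiao Theorem on Adaptive Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linton and Xiao (2001) estimate a regression function by one Newton step on a local likelihood whose error density is estimated from residuals. We give a short proof that this estimator is asymptotically normal, with the variance attained when the density is known. We use their assumptions (smooth symmetric errors independent of the covariates, a smooth higher order kernel, undersmoothing), with a proviso that makes the preliminary fit well defined. The proviso holds whenever the weight function of that fit is positive at the origin. The proof needs no U-statistic expansions, no uniform rate for the preliminary fit and no sample splitting. Our limit theorem is centred at an explicit nonrandom bias. The original uncentred statement holds exactly when this bias is negligible, as it is for normal, logistic and finite variance Student errors. A counterexample shows that the original assumptions alone do not make it negligible.

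*Keywords:* Adaptive Estimation; Local Likelihood; Nonparametric Regression; Residuals; Score Estimation.

## 1 Introduction

A location parameter can often be estimated as accurately, to first order, when the error density is unknown as when it is known. The idea is due to Stein (1956). Beran (1974) and Stone (1975) realised it for a centre of symmetry, and Bickel (1982) for linear regression. Linton and Xiao (2001), henceforth LX, carried it over to the nonparametric model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Their benchmark is the local likelihood estimator of Tibshirani and Hastie (1987) and Staniswalis (1989), which uses the error density $f$. Their own estimator $\hat\theta$ uses a kernel estimate of $f$ built from residuals. In the notation of Section 2, their Theorem 1 states that

$$\sqrt{nh^d}\,\big[\hat\theta-m(x)\big]\Rightarrow N\big(0,\|K\|^2\mathcal I_\theta^{-1}(x)\big). \tag{2}$$

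The proof in LX expands the score to second order in $\theta$, and splits the information into ten terms and the score into five. Many of these are reduced to U-statistics of order two or three, with the help of the uniform rates of Masry (1996). A revised paper appeared as Linton and Xiao (2007); everything we say about LX concerns the 2001 text. Jin, Su and Xiao (2015) treat heteroskedastic errors, and Chen, Wang and Yao (2015) treat varying coefficients.

The closest recent work is Young, Shah and Samworth (2026). They identify the mean of the estimated score as the obstacle to plug-in methods, and note that residuals make it difficult to control even for independent errors. They remove it, in a more general model, by changing the estimator and cross-fitting, so their results do not cover $\hat\theta$.

We leave the estimator and its bandwidth range unchanged. Our proof rests on three observations.

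1. The error in the starting value is one more perturbation of the residuals. Once it is absorbed into the density estimate $\hat f$, no expansion of the estimated score in $\theta$ is needed.
2. The estimated score $\hat\psi$ and its derivative are consistent in $L^2$. One integration by parts therefore controls the empirical term, however $\hat\psi$ depends on the data.
3. The identity $\int\hat\psi\hat f=0$ holds exactly, trimming included. It reduces the mean of $\hat\psi$ to an average over the residuals plus a product of two small errors.

The proof also shows that **(2) is false in the generality in which it is printed**. The assumptions of LX control three derivatives of $\log f$, while the bias under their kernels involves higher derivatives. We prove that (2) holds after subtracting an explicit constant $\beta_n$, which is equally present when $f$ is known. This gives (2) itself in every case in which it is true under the assumptions of Section 3.1. These are the assumptions of LX, with a proviso ensuring that the residuals exist.

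Several ingredients are familiar. The division into an empirical term and a mean term is standard; see Schick (1986), Klaassen (1987) and van der Vaart (1998, Section 25.8). Integration by parts against an empirical distribution function goes back at least to Chernoff and Savage (1958). Lemma A localises the trace bound for least squares in Györfi et al. (2002, Chapter 11). Averages over local polynomial residuals are studied by Müller, Schick and Wefelmeyer (2018). Our contribution is the way these ideas are combined for $\hat\theta$, and the correction. We use no result of LX.

Section 2 defines the estimator, Section 3 states the results, and Section 4 gives the counterexample. The proofs are in the appendix.

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$ and $\|K\|^2=\int K^2$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

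## 2 The Model and Estimator

### 2.1 The Model

In (1), $X_i\in\mathbb R^d$ has density $f_X$ with support $\mathcal X$, and $x$ is a fixed interior point of $\mathcal X$. The error has density $f$ and distribution function $F$. Put

$$\ell=\log f,\qquad I(f)=E\,\ell'(\varepsilon)^2,\qquad \mathcal I_\theta(x)=f_X(x)I(f).$$

Given a kernel $k$ and a bandwidth $h$, let

$$K(u)=\prod_{\nu=1}^d k(u_\nu),\qquad k_h(e)=\frac1h k\Big(\frac eh\Big),\qquad w_i=\frac1{nh^d}K\Big(\frac{x-X_i}h\Big).$$

### 2.2 The Estimator and an Infeasible Counterpart

The starting value is the Nadaraya–Watson estimator $\tilde\theta=\sum_i w_iY_i/\sum_i w_i$. From residuals $\tilde\varepsilon_j$ one forms the leave-one-out estimates

$$\tilde f_i(e)=\frac1n\sum_{j\ne i}k_h(e-\tilde\varepsilon_j). \tag{3}$$

Small values are trimmed by $G_b(u)=G(u/b)$. Here $G$ is a twice continuously differentiable distribution function with $G(1)=0$ and $G(2)=1$; the Beta trimming functions of LX are of this form. The local score and information are

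$$\begin{aligned}
\tilde S_n&=-\sum_i w_i\Big[\frac{\tilde f_i'}{\tilde f_i}\,G_b(\tilde f_i)\Big](Y_i-\tilde\theta),\\
\tilde{\mathcal I}_n&=\sum_i w_i\Big[\Big(\frac{\tilde f_i'}{\tilde f_i}\Big)^2G_b(\tilde f_i)\Big](Y_i-\tilde\theta),
\end{aligned}\tag{4}$$

where a summand is zero if its trimming factor is. The estimator of LX is

$$\hat\theta=\tilde\theta+\tilde{\mathcal I}_n^{-1}\tilde S_n. \tag{5}$$

Let $\bar\theta_b$ be the infeasible estimator obtained by putting $f$ in place of every $\tilde f_i$ in (4).

### 2.3 Estimation of the Residuals

The residuals are $\tilde\varepsilon_j=Y_j-\tilde m(X_j)$, where $\tilde m(X_j)=P_j(X_j)$ and $P_j$ minimises

$$\sum_{l=1}^n\big[Y_l-P(X_l)\big]^2\,\mathcal K\Big(\frac{X_l-X_j}h\Big) \tag{6}$$

over polynomials $P$ of degree at most $q-1$. Here $q$ is the order of $k$, and $\mathcal K\ge0$ is a weight function.

## 3 Main Results

### 3.1 Assumptions

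We keep the labels of LX.

**A1.** The pairs $(X_i,\varepsilon_i)$ are i.i.d., $\varepsilon_i$ is independent of $X_i$, $E\varepsilon_i=0$, and $E\varepsilon_i^2=\sigma^2<\infty$.

**A2.** The density $f$ is symmetric with support $\mathbb R$. It has bounded continuous derivatives up to order $r$, and $f^{(r)}$ is Lipschitz.

**A3.** The variables $\ell'(\varepsilon)^2$, $\ell''(\varepsilon)$ and $\ell'''(\varepsilon)$ are integrable.

**A4.** The kernel $k$ is symmetric, four times differentiable and supported on $[-1,1]$, and $\int k=1$. For an even $q$ with $2<q\le r-1$, its moments of orders $1,\dots,q-1$ vanish and $\mu=\int u^qk(u)\,du\neq0$.

**A5.** $h\to0$, $nh^{2q+d}\to0$, $nh^{d+9}\to\infty$, and $b=h^\tau$ with $0<\tau<1/2$.

**A6.** The set $\mathcal X$ is compact and $f_X$ is bounded away from zero on it. On $\mathcal X$, both $m$ and $f_X$ agree with functions in $C^r(\mathbb R^d)$ whose derivatives of order $r$ are bounded and Lipschitz.

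**B1.** The weight $\mathcal K$ is symmetric, bounded and Lipschitz, with compact connected support.

Two points of reading should be noted. In A4, differentiability includes the points $\pm1$, as the Taylor expansions in LX require. In A6, LX ask for $f_X$ to be smooth on all of $\mathbb R^d$. This contradicts the lower bound, so we impose smoothness on $\mathcal X$.

These conditions do not ensure that (6) determines $\tilde m(X_j)$. For instance, let $\mathcal X$ be a square and let $\mathcal K$ live on a narrow double cone parallel to one diagonal. The observation nearest an end of the other diagonal then has an empty window with probability bounded away from zero. LX treat the local design matrices as uniformly invertible. We make the following proviso explicit instead.

**B2.** Either (i) $\mathcal K(0)>0$, or (ii) $\int\mathcal K(u)1\{z+hu\in\mathcal X\}\,du\ge c$ for all $z\in\mathcal X$ and all small $h$.

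Case (i) covers the usual weights, including the one in the simulations of LX, and places no restriction on the shape of $\mathcal X$.

### 3.2 Asymptotic Distribution

Define the trimmed score and information by

$$\psi_b=\frac{f'}{f}\,G_b(f),\qquad I_b=\int\psi_bf',\qquad \mathcal I_b=f_X(x)I_b.$$

By dominated convergence, $\mathcal I_b\to\mathcal I_\theta(x)>0$. The smoothing bias is the nonrandom number

$$\beta_n=-\mathcal I_b^{-1}\,E\sum_i w_i\,\psi_b\big(Y_i-m(x)\big). \tag{7}$$

**THEOREM 1.** *Under A1–A6, B1 and B2,*

$$\hat\theta-m(x)=\beta_n-\mathcal I_\theta^{-1}(x)\sum_i w_i\,\ell'(\varepsilon_i)+o_p\big((nh^d)^{-1/2}\big), \tag{8}$$

*and $\bar\theta_b$ has the same expansion. Hence $\sqrt{nh^d}\,(\hat\theta-\bar\theta_b)\to0$ in probability, and*

$$\sqrt{nh^d}\,\big[\hat\theta-m(x)-\beta_n\big]\Rightarrow N\big(0,\|K\|^2\mathcal I_\theta^{-1}(x)\big). \tag{9}$$

**COROLLARY 1.** *Under the same assumptions, (2) holds if and only if $\sqrt{nh^d}\,\beta_n\to0$. Each of the following is sufficient:*

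*(a) $\int|\ell'f^{(j)}|<\infty$ for $j=3,5,\dots,q-1$;*

*(b) $nh^{2q+d}/b^2\to0$;*

*(c) $f$ is unimodal and $nh^{2q+d}\log^2n\to0$.*

REMARK 1. Condition (a) holds for normal, logistic and finite variance Student densities, and for symmetric finite normal mixtures. For these, (2) holds over the whole range A5. Condition (b) asks nothing further of $f$. For unimodal $f$, condition (c) covers every bandwidth $h=cn^{-\alpha}$ allowed by A5.

REMARK 2. The proof does not use $\ell'''$. Under B2(i) it uses the lower bound on $f_X$ only at $x$.

## 4 A Counterexample

Let $d=1$, $x=0$, $q=6$ and $r=7$. On $\mathcal X=[-1,1]$ take $m(z)=z$ and $f_X(z)=(2+z)/4$. With $c_0$ a normalising constant, let

$$f(e)=c_0\,\frac{2+\cos\big((1+e^2)^{3/4}\big)}{(1+e^2)^2},\qquad h=(n\log n)^{-1/13}. \tag{10}$$

Take any $\tau\in(0,1/2)$, any $k$ satisfying A4, and the Epanechnikov weight $\mathcal K$.

**PROPOSITION 1.** *This design satisfies A1–A6, B1 and B2, but $\sqrt{nh}\,|\hat\theta-m(0)|\to\infty$ in probability.*

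The centring in (9) therefore cannot be dropped in general. The gap in LX can be seen in their Lemma S1, which keeps only the term linear in $m(X_i)-m(x)$. Under a kernel of order $q$, the odd powers $j\le q-1$ of this difference also contribute at order $h^q$. Their coefficients are multiples of $\int\psi_bf^{(j)}$, which A2 and A3 do not keep bounded.

## 5 Appendix

Throughout, put

$$\rho=(nh^d)^{-1/2},\qquad \bar\varepsilon_i=Y_i-m(x),\qquad t=\tilde\theta-m(x),\qquad \Delta_j=\tilde m(X_j)-m(X_j).$$

Assumption A5 gives the following relations, which we use freely:

$$h^q=o(\rho),\qquad \rho=o(h^{9/2}),\qquad h=o(b^2),\qquad n^{-1/2}\le\rho h^{1/2}=o(\rho b). \tag{11}$$

### 5.1 Preliminaries

**Local averages.** We have $|w_i|\le C\rho^2$, $\sum_i|w_i|=O_p(1)$ and $nEw_1^2\sim\rho^2f_X(x)\|K\|^2$. Also $|\bar\varepsilon_i-\varepsilon_i|\le Ch$ whenever $w_i\ne0$.

Suppose that $H$ and its derivatives up to order $q+1$ are bounded by $L$ near $x$. Taylor's formula and A4 give

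$$E\sum_i w_iH(X_i)=f_X(x)H(x)+\frac{\mu h^q}{q!}\sum_{\nu=1}^d\partial_\nu^q(f_XH)(x)+O(Lh^{q+1}). \tag{12}$$

Take $H=1$ and $H=m-m(x)$. With Chebyshev's inequality we get $\sum_i w_i=f_X(x)+o_p(1)$ and $\sum_i w_i\bar\varepsilon_i=O_p(\rho)$. Hence $t=O_p(\rho)$. For integrable $g$, the choice $H(z)=\int g(e)f(e-m(z)+m(x))\,de$ gives

$$E\sum_i w_i\,g(\bar\varepsilon_i)=f_X(x)\int gf+O\big(h^q\|g\|_1\big). \tag{13}$$

**The trimmed score.** Put $a(u)=G_b(u)/u$, so that $\psi_b=a(f)f'$. The function $a$ vanishes on $(-\infty,b]$, and

$$|a^{(s)}(u)|\le Cu^{-s-1}\le Cb^{-s-1}\qquad(u\ge b,\ s=0,1,2). \tag{14}$$

Since $0\le f(e+u)\le f(e)+uf'(e)+Cu^2$ for all $u$, we have $f'^2\le Cf$, an inequality of Glaeser (1963). Now

$$\psi_b'=a'(f)f'^2+a(f)f'',\qquad \psi_b''=a''(f)f'^3+3a'(f)f'f''+a(f)f'''.$$

Therefore

$$\|\psi_b^{(s)}\|_\infty\le Cb^{-(s+1)/2}\quad(s=0,1,2),\qquad E|\psi_b'(\varepsilon)|\le C. \tag{15}$$

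The last bound follows from $|\psi_b'|\le C(\ell'^2+|\ell''|)$ and A3.

The function $\psi_b$ is odd. It has compact support because $f$, being Lipschitz and integrable, vanishes at infinity. Moreover $\|\psi_b\|_1\le b^{-1}\int|f'|\le b^{-1}I(f)^{1/2}$. So (13) gives

$$\beta_n=O\big(h^q\|\psi_b\|_1\big)=O(h^q/b). \tag{16}$$

**The residuals.** We need only two averages of the errors $\Delta_j$.

**LEMMA A.** *We have $n^{-1}\sum_j\Delta_j^2=O_p(\rho^2)$ and $n^{-1}\sum_j\psi_b'(\varepsilon_j)\Delta_j=o_p(\rho)$.*

PROOF. Write $\tilde m(X_j)=\sum_lW_{jl}Y_l$. The weights depend only on the design $\mathbf X=(X_1,\dots,X_n)$. They vanish when $\|X_l-X_j\|>Ch$, and they reproduce polynomials of degree less than $q$. Partition $\mathbb R^d$ into cubes $Q$ of side $\eta h$, for a small fixed $\eta$, and write $j\in Q$ when $X_j\in Q$. We claim that

$$\sum_{j\in Q}\sum_lW_{jl}^2\le C\qquad\text{for every }Q. \tag{17}$$

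Assume B2(i); case (ii) is treated at the end. The value $P_j(X_j)$ is then unique, since $X_j$ has positive weight in (6). Choose $\eta$ so that $\mathcal K((X_l-X_j)/h)\ge c$ for $j,l\in Q$. Let $\Pi$ be the orthogonal projection onto the space of vectors $(P(X_l))_{l\in Q}$ with $\deg P<q$. For $j\in Q$, let $P_j$ be the fit (6) to an arbitrary response vector $y$. Then

$$\Big(\sum_lW_{jl}y_l\Big)^2=P_j(X_j)^2\le\Pi_{jj}\sum_{l\in Q}P_j(X_l)^2\le C\,\Pi_{jj}\sum_l y_l^2 .$$

The first inequality is Cauchy–Schwarz. The second holds because a weighted least squares fit does not increase the weighted norm. Thus $\sum_lW_{jl}^2\le C\Pi_{jj}$. The trace of $\Pi$ is at most the dimension of the polynomial space, which proves (17).

Let $Q^*$ be the $Ch$-neighbourhood of $Q$. Each point lies in boundedly many of the $Q^*$. By Cauchy–Schwarz and (17), for every $y$,

$$\sum_j\Big(\sum_l|W_{jl}|\,y_l\Big)^2\le C\sum_Q\sum_{l\in Q^*}y_l^2\le C\sum_l y_l^2 .$$

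So the matrix $(|W_{jl}|)$ and its transpose have bounded operator norm. Let $r_j$ and $c_l$ be its row and column sums. Apply both matrices to the vector of ones, and sum (17) over the $O(h^{-d})$ cubes that meet $\mathcal X$. This gives

$$\sum_jr_j^2\le Cn,\qquad\sum_lc_l^2\le Cn,\qquad\sum_{j,l}W_{jl}^2\le Ch^{-d}=Cn\rho^2. \tag{18}$$

Reproducing the Taylor polynomial of $m$ at $X_j$ shows that $\Delta_j=B_j+\sum_lW_{jl}\varepsilon_l$, where $B_j$ depends only on $\mathbf X$ and $|B_j|\le Ch^qr_j$. Hence $E(\sum_j\Delta_j^2\mid\mathbf X)\le Cn(h^{2q}+\rho^2)$, which gives the first assertion.

By (15) and (18), $n^{-1}\sum_j\psi_b'(\varepsilon_j)B_j=O_p(h^q)=o_p(\rho)$. It remains to bound

$$T=\frac1n\sum_l\Big\{\sum_j\psi_b'(\varepsilon_j)W_{jl}\Big\}\varepsilon_l .$$

As $\psi_b'$ is even, the term in braces depends only on $\mathbf X$ and $|\varepsilon_1|,\dots,|\varepsilon_n|$. Its absolute value is at most $Cc_l/b$. Given these variables, the signs of the errors are independent and symmetric, so the cross terms in $T^2$ have mean zero. Therefore

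$$E(T^2\mid\mathbf X)\le\frac{C\sigma^2}{n^2b^2}\sum_lc_l^2\le\frac{C}{nb^2}=o(\rho^2).$$

Finally, assume B2(ii). It suffices to prove (17) on a set of designs whose probability tends to one. Let $v(u)$ list the monomials of degree less than $q$, and put $u_{jl}=(X_l-X_j)/h$. Then

$$W_{jl}=\rho^2\,v(0)^\top M_j^{-1}v(u_{jl})\,\mathcal K(u_{jl}),\qquad M_j=\rho^2\sum_l(\mathcal Kvv^\top)(u_{jl}).$$

Given $X_j$, the mean of $M_j$ is $\int v(u)v(u)^\top\mathcal K(u)f_X(X_j+hu)\,du+O(\rho^2)$. The weight in this integral is bounded, lives on a fixed ball and has mass at least $c$. By compactness, the part of the ball where $|\alpha^\top v|\le\delta$ has measure tending to zero with $\delta$, uniformly over unit vectors $\alpha$. So the eigenvalues of the mean are bounded below.

By Bernstein's inequality, an entry of $M_j$ differs from its conditional mean by more than a fixed amount with probability at most $2\exp(-c/\rho^2)$. The same holds for $\rho^2\#\{l\in Q\}$ and its mean. By A5, $\rho^{-2}$ exceeds a positive power of $n$. A union bound shows that, with probability tending to one, all $|W_{jl}|\le C\rho^2$ and every cube holds at most $C\rho^{-2}$ points. This gives (17). ■

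**The density estimate.** We absorb the starting value into the residuals. Put $D_j=t-\Delta_j$ and

$$\hat f(e)=\frac1n\sum_jk_h(e-\varepsilon_j-D_j).$$

By Lemma A, $n^{-1}\sum_jD_j^2=O_p(\rho^2)$, and so $n^{-1}\sum_j|D_j|=O_p(\rho)$. Since $Y_i-\tilde\theta-\tilde\varepsilon_j=\bar\varepsilon_i-\varepsilon_j-D_j$, the numbers $\tilde f_i(Y_i-\tilde\theta)$ and $\hat f(\bar\varepsilon_i)$ differ only by the term $j=i$. Thus

$$\max_i\big|\tilde f_i^{(s)}(Y_i-\tilde\theta)-\hat f^{(s)}(\bar\varepsilon_i)\big|\le\frac{C}{nh^{s+1}}\le C\rho^2h^{-s}\qquad(s=0,1). \tag{19}$$

Define

$$R=\hat f-f,\qquad\hat\psi=a(\hat f)\hat f',\qquad\gamma=\hat\psi-\psi_b,\qquad J=\{f>b/2\}.$$

The set $J$ is nonrandom and has measure at most $2/b$.

**LEMMA B.** *We have*

$$\begin{aligned}
\|R^{(s)}1_J\|_2&=O_p(\rho h^{-s-3/2})&&(s=0,1,2),\\
\|R^{(s)}\|_\infty&=O_p(\rho h^{-s-2})&&(s=0,1).
\end{aligned}\tag{20}$$

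*With probability tending to one, $\gamma$ and $\gamma'$ vanish outside $J$. Moreover,*

$$\|\gamma\|_2=O_p(\rho h^{-5/2}/b),\qquad\|\gamma'\|_2=O_p(\rho h^{-7/2}/b). \tag{21}$$

PROOF. Let $\bar f=n^{-1}\sum_jk_h(\cdot-\varepsilon_j)$ and $s\le2$. A shift by $D$ moves a function $g$ by at most $|D|\,\|g'\|_2$ in $L^2$. Hence

$$\|\hat f^{(s)}-\bar f^{(s)}\|_2\le\|k_h^{(s+1)}\|_2\;\frac1n\sum_j|D_j|=O_p(\rho h^{-s-3/2}).$$

By independence,

$$E\|\bar f^{(s)}-(k_h*f)^{(s)}\|_2^2\le n^{-1}\|k_h^{(s)}\|_2^2\le C\rho^2h^{-2s}.$$

So $U=\hat f-k_h*f$ satisfies $\|U^{(s)}\|_2=O_p(\rho h^{-s-3/2})$. The inequality $\|g\|_\infty^2\le2\|g\|_2\|g'\|_2$ then gives $\|U^{(s)}\|_\infty=O_p(\rho h^{-s-2})$ for $s\le1$. Because $f^{(s+q-1)}$ is Lipschitz, $(k_h*f-f)^{(s)}$ is uniformly $O(h^q)$, and hence $O(h^qb^{-1/2})$ in $L^2(J)$. This proves (20).

With probability tending to one, therefore, $\|R\|_\infty\le b/2$ and $\|R'\|_\infty\le1$. On this event $\hat f'$ is bounded. Also $f$ and $\hat f$ are at most $b$ outside $J$, so $\gamma$ and $\gamma'$ vanish there. By (14),

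$$|\gamma|\le C\Big(\frac{|R|}{b^2}+\frac{|R'|}{b}\Big),\qquad|\gamma'|\le C\Big(\frac{|R|}{b^3}+\frac{|R'|}{b^2}+\frac{|R''|}{b}\Big).$$

Since $h\le b$, (21) follows from (20). ■

### 5.2 Proof of Theorem 1

We work on the event used at the end of the proof of Lemma B.

#### 5.2.1 The Hessian

**LEMMA H.** $\tilde{\mathcal I}_n=\mathcal I_b+o_p(b)$.

PROOF. Let $\chi=(f'/f)^2G_b(f)$. For bounded $v$, the function $v^2G_b(u)/u^2$ has Lipschitz constants $Cb^{-3}$ in $u$ and $Cb^{-2}$ in $v$. By (19) and (20),

$$\tilde{\mathcal I}_n-\sum_iw_i\chi(\bar\varepsilon_i)=O_p(\rho h^{-3}b^{-2})=o_p(h^{1/2})=o_p(b).$$

We have $\|\chi\|_\infty\le C/b$, $\|\chi\|_1\le I(f)/b$ and $\int\chi f=I_b$. By (13), the sum has mean $\mathcal I_b+O(h^q/b)$. Its standard deviation is $O(\rho/b)$. Both errors are $o(b)$. ■

#### 5.2.2 The Score Function

By (14) and (19), restoring the omitted observation changes the score by $O_p(\rho^2/(hb))=o_p(\rho)$. Thus

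$$-\tilde S_n=\sum_iw_i\psi_b(\bar\varepsilon_i)+\sum_iw_i\gamma(\bar\varepsilon_i)+o_p(\rho). \tag{22}$$

**LEMMA S1.** $\sum_iw_i\psi_b(\bar\varepsilon_i)=\sum_iw_i\ell'(\varepsilon_i)-\mathcal I_b\beta_n+o_p(\rho)$.

PROOF. The difference of the two sums has i.i.d. terms. Its mean is $-\mathcal I_b\beta_n$, by (7) and because $\ell'$ is odd. By (15), $|\psi_b(\bar\varepsilon_i)-\psi_b(\varepsilon_i)|\le Ch/b$ when $w_i\ne0$. The variance is therefore at most

$$C\rho^2\Big\{h^2b^{-2}+E\big[\psi_b(\varepsilon)-\ell'(\varepsilon)\big]^2\Big\},$$

which is $o(\rho^2)$ by dominated convergence. ■

**LEMMA S2.** $\sum_iw_i\gamma(\bar\varepsilon_i)=f_X(x)\int\gamma f+o_p(\rho)$.

PROOF. Let

$$Z(y)=\sum_iw_i1\{\bar\varepsilon_i\le y\}-f_X(x)F(y).$$

Uniformly in $y$, its variance is $O(\rho^2)$. Its mean is uniformly $O(h^q)$, by (12) with $H(z)=F(y-m(z)+m(x))$. Integrating over $J$ gives $\|Z1_J\|_2=O_p(\rho b^{-1/2})$.

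The function $\gamma$ is continuously differentiable with compact support, so $\gamma(e)=-\int\gamma'(y)1\{e\le y\}\,dy$. Hence, by Cauchy–Schwarz and (21),

$$\Big|\sum_iw_i\gamma(\bar\varepsilon_i)-f_X(x)\int\gamma f\Big|=\Big|\int_J\gamma'Z\Big|=O_p(\rho^2h^{-7/2}b^{-3/2}).$$

This is $o_p(\rho hb^{-3/2})=o_p(\rho)$. ■

**LEMMA S3.** $\int\gamma f=I_b\,t+o_p(\rho)$.

PROOF. The function $\hat\psi\hat f=G_b(\hat f)\hat f'$ is the derivative of $e\mapsto\int_0^{\hat f(e)}G_b(u)\,du$, which has compact support. So $\int\hat\psi\hat f=0$, and

$$\int\gamma f=\int\gamma\hat f-\int\gamma R=-\int\psi_b\hat f-\int\gamma R .$$

By Lemma B,

$$\Big|\int\gamma R\Big|\le\|\gamma\|_2\|R1_J\|_2=O_p(\rho^2h^{-4}/b)=o_p(\rho h^{1/2}/b)=o_p(\rho).$$

It remains to show that

$$\int\psi_b\hat f=-I_b\,t+o_p(\rho). \tag{23}$$

The left side equals $n^{-1}\sum_j\phi(\varepsilon_j+D_j)$, where $\phi=\psi_b*k_h$. The function $\phi$ is odd and inherits the uniform bounds in (15). Also $\|\phi'-\psi_b'\|_\infty\le Chb^{-3/2}$. Taylor's formula gives

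$$\int\psi_b\hat f=\frac1n\sum_j\phi(\varepsilon_j)+\frac tn\sum_j\psi_b'(\varepsilon_j)-\frac1n\sum_j\psi_b'(\varepsilon_j)\Delta_j+O_p\big(b^{-3/2}(h\rho+\rho^2)\big).$$

The first term has mean zero and variance at most $C/(nb)=o(\rho^2)$. The average $n^{-1}\sum_j\psi_b'(\varepsilon_j)$ has mean $\int\psi_b'f=-I_b$ and variance at most $C/(nb^2)\to0$. So the second term is $-I_bt+o_p(\rho)$. The third term is $o_p(\rho)$ by Lemma A, and the remainder is $o_p(\rho)$ by (11). ■

#### 5.2.3 Completion of the Proof

By (22) and Lemmas S1–S3,

$$\tilde S_n=-\sum_iw_i\ell'(\varepsilon_i)+\mathcal I_b(\beta_n-t)+o_p(\rho).$$

The sum $\rho^{-1}\sum_iw_i\ell'(\varepsilon_i)$ has centred i.i.d. terms, and its variance tends to $\|K\|^2\mathcal I_\theta(x)$. Lindeberg's condition holds because $|w_i|/\rho\le C\rho\to0$, while $\ell'(\varepsilon_i)$ is square integrable and independent of $w_i$. So this sum converges in law to $N(0,\|K\|^2\mathcal I_\theta(x))$.

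By Lemma H, $\tilde{\mathcal I}_n^{-1}\mathcal I_b=1+o_p(b)$. By (16), $b(\beta_n-t)=o_p(\rho)$. Hence $t$ cancels in $\hat\theta-m(x)=t+\tilde{\mathcal I}_n^{-1}\tilde S_n$, and we obtain (8) and (9).

For $\bar\theta_b$, repeat the argument with $\hat f=f(\cdot-t)$. No observation is omitted, and (20) is immediate from $\|R^{(s)}\|_\infty\le C|t|$. Relation (23) holds because $\int\psi_bf(\cdot-t)=-I_bt+O(t^2\|\psi_b\|_1)$. No other step used the form of $\hat f$. ■

### 5.3 Proof of Corollary 1

The equivalence follows from (9), since $\beta_n$ is nonrandom. Case (b) follows from (16). So does case (c), because for unimodal $f$ we have $\|\psi_b\|_1\le2\log(f(0)/b)=O(\log n)$.

For (a), let $\lambda(\delta)=\int\psi_b(e)f(e-\delta)\,de$. Its derivatives up to order $q+1$ are uniformly $O(1/b)$. Since $h/b\to0$, (12) gives

$$-\mathcal I_b\beta_n=\frac{\mu h^q}{q!}\sum_{\nu=1}^d\partial_\nu^q\big[f_X\cdot\lambda(m-m(x))\big](x)+o(h^q). \tag{24}$$

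By the chain rule, the sum is a linear combination, with fixed coefficients, of the numbers

$$\lambda^{(j)}(0)=(-1)^j\int\psi_bf^{(j)},\qquad0\le j\le q.$$

These vanish for even $j$ by symmetry. For odd $j$ they are bounded by $\int|\ell'f^{(j)}|$, which equals $I(f)$ when $j=1$. Thus $\beta_n=O(h^q)=o(\rho)$. ■

### 5.4 Proof of Proposition 1

Write $f=g\,(2+\cos\omega)$, with $g=c_0(1+e^2)^{-2}$ and $\omega=(1+e^2)^{3/4}$. For $e\ge1$ we have $g^{(j)}=O(e^{-4-j})$, $\omega^{(j)}=O(e^{3/2-j})$ and $\omega'\ge ce^{1/2}$. Hence

$$f^{(j)}=O(e^{-4+j/2}),\qquad\ell^{(j)}=O(e^{j/2})\qquad(j\ge1).$$

So $f$ has eight bounded derivatives. Since $f=O(e^{-4})$, the moments in A1 and A3 are finite. Also $nh^{13}=1/\log n\to0$ and $nh^{10}\to\infty$, which is A5. The other assumptions hold by construction.

Keeping the leading terms for $e\ge1$, we find

$$\ell'=-\frac{\omega'\sin\omega}{2+\cos\omega}+O(e^{-1}),\qquad f^{(5)}=-g\,\omega'^5\sin\omega+O(e^{-3}).$$

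Therefore

$$\ell'f^{(5)}=\frac{g\,\omega'^6\sin^2\omega}{2+\cos\omega}+O(e^{-5/2})\ \ge\ \frac{c\sin^2\omega}{e}-Ce^{-5/2}.$$

The function $\psi_bf^{(5)}=G_b(f)\,\ell'f^{(5)}$ is even. The factor $G_b(f)$ lies in $[0,1]$ and equals one for $|e|\le cb^{-1/4}$. Substituting $v=\omega(e)$ in the last step, we obtain

$$\int\psi_bf^{(5)}\ge c\int_1^{cb^{-1/4}}\frac{\sin^2\omega(e)}{e}\,de-C\ge c\log(1/b)-C .$$

In this design the sum in (24) equals $\tfrac12\lambda^{(6)}(0)+\tfrac32\lambda^{(5)}(0)=-\tfrac32\int\psi_bf^{(5)}$. Hence $|\beta_n|\ge ch^6\log n$ for large $n$, and

$$\sqrt{nh}\,|\beta_n|\ge c\sqrt{nh^{13}}\,\log n=c\sqrt{\log n}\to\infty .$$

The claim now follows from (9). ■
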